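# Worst-Case Message Lists in Concatenated Unsourced Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the concatenated scheme of Fengler, Jung and Caire for unsourced random access, an outer code with $L$ sections of $J$ bits operates on an OR-channel, and errors are averaged over random messages. We ask what this channel can guarantee for *every* list of $K_a$ distinct messages. We consider deterministic encoders, fixed $L$, and $K_a\to\infty$ with $J=\alpha\log_2K_a$, $\alpha>1$. The outer rate $\rho\ge1/L$ is normalized so that random messages permit every $\rho<1$. Our converses for the OR-channel assume that $\rho L$ is an integer, approached from above.

On the noiseless channel, the best worst-case per-user error under cover decoding is exactly $\rho$. For $\rho\le1/2$, a randomized decoder based on linear programming attains $\rho/(4-6\rho)$, and no code or decoder does better when $1/\rho$ is an integer. More generally, with up to $cLK_a$ arbitrarily placed false alarms, we determine the optimal error for all $\rho\le1/2$ and $c\ge0$ outside an explicit region where $c=O(\rho^2)$. We also show that linear outer codes, including the tree code, have worst-case error tending to one when $\rho>1/L$. On the noiseless channel, a constant number of private random bits per user suffices for any fixed error target at any $\rho<1$.

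## I. Introduction

Unsourced random access [2] models an uplink in which $K_a$ devices transmit from one common codebook and the receiver returns an unordered list of messages. The per-user error is usually averaged over independent uniform messages. Sensor reports need not look like this, since devices with neighbouring identifiers and similar readings produce highly structured lists. With one sender, expurgation turns a small average error into a small maximal error. With several senders this can fail [3].

We study this issue for the concatenated architecture introduced in [4] and analysed by Fengler, Jung and Caire [1]. An outer code maps each message to $L$ indices of $J$ bits, and an inner sparse regression code carries these indices over the Gaussian channel. The inner decoder reports which indices were used. The outer code therefore sees an OR-channel, also called the A-channel [5].

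For $J=\alpha\log_2K_a$ and large $L$, it is shown in [1] that the best outer rate is $1-1/\alpha$. This rate is attained by the cover decoder, which keeps every codeword whose indices were all reported. Theorem 7 of [1] gives nearly the same value, $1-1/\alpha+1/(\alpha L)$, as an upper bound for codes on which the cover decoder never errs. That bound is far from attainable: such codes are frameproof, and have at most $L2^J$ codewords once $K_a\ge L$ [6]. This leaves a natural question between the two criteria:

*At a given outer rate, what fraction of the messages can be delivered from every list?*

The closest results keep the number of users fixed while the alphabet grows, which corresponds to $\alpha=\infty$. D'yachkov, Polyanskii, Shchukin and Vorobyev [7] treat zero-error decoding and cover decoding in that regime. Cover decoding is closely related to list recovery, whose rate for constant list sizes is determined by the Singleton-type bounds of [8] and [9]. These results neither capture the factor $1-1/\alpha$ nor treat the optimal decoder under a per-user criterion.

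In group testing, worst-case approximate recovery [10] and disjoint groups with equal unions [11] have been studied at the level of orders of magnitude. Designs with few tests per item have been studied for random defective sets [12] and for exact worst-case recovery [13]. For random messages, Lancho, Fengler and Polyanskiy [14] compare cover decoding with optimal decoding and find them similar when $K_a\ll2^J$. We will see that their worst-case errors differ by a factor of up to four.

Our results concern the limit of Section II, with fixed $L$ and normalized outer rate $1/L\le\rho<1$. Encoders are deterministic except in the last item.

- We give a randomized decoder for the OR-channel with at most $cLK_a$ false alarms, and bound its worst-case error by an explicit function $\varepsilon(\rho,c)$ when $2\rho+c\le1$. In particular, $\varepsilon(\rho,0)=\rho/(4-6\rho)$.
- We prove converses for arbitrary codes when $\rho L$ is an integer approached from above, in the sense of (5). They show that the best error under cover decoding is $(\rho+c)/(1+c)$. For $\rho\le1/2$ they also determine the error under optimal decoding, unless $1/\rho$ is not an integer and $c$ lies below a threshold of order $\rho^2$. In that region a gap remains.
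- We give bounds that hold for every inner code and receiver. The limiting worst-case error is at least $1/2$ if $L$ is even and $\rho>1/2$. It is one if the outer code is linear and $\rho>1/L$.
- We show that on the noiseless OR-channel, a private random choice among $N$ codewords per message gives limiting worst-case error at most $\rho/((1-\rho)^2N)$.

Section II describes the model and Section III the codes and the decoder. Section IV constructs confusable lists. Section V contains the main result, Theorem 3. Section VI treats the concatenated scheme and Section VII randomized encoders.

## II. Channel Model

Write $K=K_a$ and $q=2^J$, and let there be $M=2^B$ messages. An outer encoder is any map that assigns a codeword $(x_1,\dots,x_L)\in[1:q]^L$ to each message $x$. A *symbol* is a pair $(l,i)$ of a section and an index. We write $x\ni v$ if the codeword of $x$ uses the symbol $v$.

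For a set $X$ of messages, the histogram $\mathbf s^l(X)\in\mathbb Z^q$ counts how often each index occurs in section $l$. We write $\mathbf s^A(X)$ for the histograms in a set $A$ of sections, $\mathbf s(X)$ for all $L$ histograms, and $\Gamma(X)$ for the set of symbols used by $X$.

A *list* is a set $S$ of $K$ distinct messages. With inner matrices $\mathbf A_l$ and powers $P_l$, the Gaussian channel output is

$$\mathbf y=\sum_{l=1}^L\sqrt{P_l}\,\mathbf A_l\,\mathbf s^l(S)+\mathbf z.\tag{1}$$

The outer decoder receives a set $Y$ of symbols. As in the cover-decoding analysis of [1], we assume no missed detections and allow a number of false alarms proportional to $K$. Here they may be placed arbitrarily, so $Y$ is any set with

$$\Gamma(S)\subseteq Y,\qquad |Y\setminus\Gamma(S)|\le cLK.\tag{2}$$

The case $c=0$ is the noiseless OR-channel. The decoder may be randomized, and it outputs a set $\hat S$ of at most $K$ messages. Its worst-case per-user error is

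$$P_e^{\max}=\max_{S,Y}\ \frac1K\,\mathbb E\,|S\setminus\hat S|,\tag{3}$$

where the maximum is over all pairs satisfying (2).

Let $T=\{x:\Gamma(\{x\})\subseteq Y\}$ be the set of covered messages. The *cover decoder* of [1] outputs a uniformly random $K$-subset of $T$, so its error is $1-K/|T|$. Let $P^{\rm cov}$ be the minimum of (3) over encoders when this decoder is used. Let $P^{\rm opt}$ be the minimum over encoders and decoders.

We fix $L$, $c\ge0$ and $\alpha>1$, and let $K,J\to\infty$ with $J/\log_2K\to\alpha$. The *normalized rate* is

$$\rho=\lim\frac{\log(M/K)}{L\log(q/K)},\qquad\text{and we assume }\frac1L\le\rho<1.\tag{4}$$

The outer rate $B/(LJ)$ then tends to $\rho(1-1/\alpha)+1/(\alpha L)$, so the bound of [1, Theorem 7] corresponds to $\rho=1$. For random messages and $c=0$, every $\rho<1$ permits vanishing error, because a random code has at most $M(K/q)^L=o(K)$ falsely covered messages on average.

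Our converses for the OR-channel assume that

$$k:=\rho L\text{ is an integer},\qquad \gamma:=\frac{M}{K(q/K)^k}\to\infty.\tag{5}$$

The growth of $\gamma$ may be arbitrarily slow. If $\rho L$ is not an integer, the lower bounds still apply with $\rho$ replaced by $\lfloor\rho L\rfloor/L$, since their proofs use only $\gamma\to\infty$.

## III. Outer Codes and Decoders

### A. Random codes

For a collection of codewords in which the symbol $v$ occurs $D_v$ times, define the *deficiency* as $\sum_v(D_v-1)_+$. It counts repeated symbols and cannot increase when codewords are removed. For a set $X$ of messages, $\operatorname{def}(X)$ is the deficiency of their codewords. With one codeword per message,

$$\operatorname{def}(X)=L|X|-|\Gamma(X)|.$$

The following is the usual expansion estimate for random graphs. We need $N>1$ only in Section VII.

**Lemma 1.** Fix $\rho'>\rho$, $C\ge1$ and an integer $N\ge1$. Give every message $N$ independent uniform codewords. With probability tending to one,

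$$\operatorname{def}(X)\le\rho'L|X|\quad\text{for all }X\text{ with }|X|\le CK.\tag{6}$$

*Proof.* See Appendix A. ∎

Take $N=1$, $\rho'<1$ and $C=(1+c)/(1-\rho')+1$. Every $X\subseteq T$ with $|X|\le CK$ satisfies $(1-\rho')L|X|\le|Y|\le(1+c)LK$. Hence

$$|T|\le\frac{1+c}{1-\rho'}\,K.\tag{7}$$

In particular, the inequality in (6) holds for every subset of $T$.

### B. The minimax decoder

The cover decoder ignores that the true list must explain most of $Y$. Definite-defective decoding [15] and linear programming relaxations [16] use this information in group testing. We use a relaxation to choose output probabilities against the least favourable list.

Let $\Pi=\{\pi\in[0,1]^T:\sum_x\pi_x=K\}$. The indicator vector of every list compatible with $Y$ lies in the polytope

$$\mathcal P=\Big\{p\in\Pi:\ \sum_{v\in Y}\Big(1-\sum_{x\in T,\ x\ni v}p_x\Big)_+\le cLK\Big\}.\tag{8}$$

The *minimax decoder* chooses $\pi\in\Pi$ to maximize $\min_{p\in\mathcal P}\langle\pi,p\rangle$. It then lays half-open intervals of lengths $\pi_x$ end to end and outputs the messages whose intervals meet a uniformly shifted copy of $\mathbb Z$. This selects $K$ messages and includes $x$ with probability $\pi_x$.

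Dualizing the inner minimum gives a single linear program with $O(|T|+|Y|)$ variables and constraints. For fixed $L$ and $\alpha$ the codebook has polynomial size, so the decoder runs in time polynomial in $K$.

For $\rho>0$ and $2\rho+c\le1$, define

$$\psi(\theta)=\frac{\theta\,\big(c+\rho(1-\theta)\big)}{1-2\rho+\rho\theta},\qquad \varepsilon(\rho,c)=\max_{1/2\le\theta\le1}\min\{1-\theta,\ \psi(\theta)\}.\tag{9}$$

For $c=0$ the maximum is at $\theta=1/2$, which gives $\varepsilon(\rho,0)=\rho/(4-6\rho)$. The next theorem is non-asymptotic, and $\rho$ enters it only through the deficiency bound.

**Theorem 1.** Let $\rho>0$ and $2\rho+c\le1$. Suppose that $\operatorname{def}(X)\le\rho L|X|$ for all $X\subseteq T$. Then, for every list $S$ satisfying (2), the minimax decoder has $\mathbb E|S\setminus\hat S|\le\varepsilon(\rho,c)K$.

*Proof.* The expected number of correct outputs is at least $\max_\pi\min_p\langle\pi,p\rangle$. By the minimax theorem this equals $\min_p\max_\pi\langle\pi,p\rangle$, and the inner maximum is the sum of the $K$ largest entries of $p$.

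Fix $p\in\mathcal P$ and write $|T|=K+m$. Let $E$ be the sum of the $m$ smallest entries of $p$. It suffices to show $E\le\varepsilon(\rho,c)K$. If $\theta$ is the $K$-th largest entry, then

$$E\le\theta m,\qquad E\le(1-\theta)K.$$

Put $\sigma=\max\{\theta,1/2\}$ and $U_\tau=\{x\in T:p_x\le\tau\}$. The numbers $1-p_x$ over the $K$ largest entries sum to $E$. Therefore

$$\int_\theta^1|U_\tau|\,d\tau=(1-\theta)m+E,\qquad \int_\sigma^1|U_\tau|\,d\tau\le(1-\sigma)m+E.\tag{10}$$

Consider a symbol $v\in\Gamma(T)$. Let $D$ and $D(\tau)$ be the numbers of messages in $T$ and in $U_\tau$ that use $v$, and put $w=\sum_{x\in T,\,x\ni v}p_x$. We claim that

$$(1-w)_+\ \ge\ \int_\theta^1\big[D(\tau)-(D-1)\big]\,d\tau-\int_\sigma^1\big(D(\tau)-1\big)_+\,d\tau.\tag{11}$$

Let $\mu$ be the largest of $\theta$ and the entries $p_x$ with $x\ni v$, so that $w\le D\mu$. We have $D(\tau)\le D-1$ for $\theta\le\tau<\mu$, and $D(\tau)=D$ for $\tau\ge\mu$. The right side of (11) is thus at most

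$$(1-\mu)-(D-1)\big(1-\max\{\mu,1/2\}\big).$$

For $D=1$ this is $1-\mu\le1-w$. For $D=2$ and $\mu<1/2$ it is $1/2-\mu\le1-2\mu\le1-w$. In every other case it is nonpositive. This proves (11).

Now sum (11) over $v\in\Gamma(T)\subseteq Y$. The sums of $D(\tau)$, $D-1$ and $(D(\tau)-1)_+$ are $L|U_\tau|$, $\operatorname{def}(T)$ and $\operatorname{def}(U_\tau)$. By (8) and the deficiency bound,

$$cK\ \ge\ \int_\theta^1|U_\tau|\,d\tau-\rho(1-\theta)(K+m)-\rho\int_\sigma^1|U_\tau|\,d\tau.$$

Inserting (10) gives

$$\big(c+\rho(1-\theta)\big)K\ \ge\ (1-\rho)E+\big[(1-\rho)(1-\theta)-\rho(1-\sigma)\big]m.$$

The bracket is nonnegative because $\rho\le1/2$ and $\sigma\ge\theta$. Multiplying by $\theta$ and using $\theta m\ge E$, we obtain

$$\theta\big(c+\rho(1-\theta)\big)K\ \ge\ (1-2\rho+\rho\sigma)E.\tag{12}$$

If $\theta\ge1/2$, it follows that $E/K\le\min\{1-\theta,\psi(\theta)\}$. If $\theta<1/2$, the left side of (12) is at most $(c/2+\rho/4)K$, so $E/K\le\psi(1/2)$. Since $2\rho+c\le1$, we have $\psi(1/2)=(\rho+2c)/(4-6\rho)\le1/2$. In both cases $E/K\le\varepsilon(\rho,c)$. ∎

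## IV. Confusable Lists

### A. Exchanging batches of messages

To replace one message by another that agrees with it on $k$ sections, the pigeonhole principle needs $M>q^k$. Under (5) we have only slightly more than $K(q/K)^k$ messages. We therefore replace a whole *batch* of $b$ messages at once, and require only that the histograms agree.

Passing to large subsets to gain this factor is the idea behind the Kikuchi-graph proofs of the hypergraph Moore bound [17], a bound that was recently sharpened in [18], [19]. Those results produce a set of edges that covers each vertex an even number of times. We need an exchange that can be repeated, on any chosen sections, with almost entirely new messages each time.

**Lemma 2.** Let $k\le L$ and $j\le b\le K_1$ be positive integers with $j\le q$ and

$$M-b\ \ge\ 2^{L+1}\,\frac{e\,bK_1}{j}\Big(\frac{2eq}{j}\Big)^k.\tag{13}$$

For every encoder there is a nonempty family $\mathcal F$ of $b$-sets of messages with the following property. For each $X\in\mathcal F$, each set $A$ of $k$ sections, and each set $Z$ of at most $K_1$ messages, some $\tilde X\in\mathcal F$ satisfies

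$$\mathbf s^A(\tilde X)=\mathbf s^A(X),\qquad|\tilde X\cap Z|<j.$$

*Proof.* Start with all $b$-sets. While the property fails for some $(X,A,Z)$, record $Z(A,\mathbf s^A(X)):=Z$ and delete all remaining sets with the same histograms on $A$ as $X$. Each pair $(A,\mathbf s^A)$ is recorded at most once. We show that not all sets are deleted.

Every deleted set $X$ has at least $j$ elements in $Z(A,\mathbf s^A(X))$ for some $A$. Let $V$ consist of $j$ of them. We can specify $X$ by giving $A$, then $X\setminus V$, then $\mathbf s^A(V)$, and finally $V$ as a subset of the recorded set. The first three items identify the recorded set, because

$$\mathbf s^A(X)=\mathbf s^A(X\setminus V)+\mathbf s^A(V).$$

The number of deleted sets is therefore at most

$$2^L\binom M{b-j}\binom{q+j-1}{j}^k\binom{K_1}{j}.$$

Since $\binom M{b-j}/\binom Mb\le(b/(M-b))^j$, condition (13) bounds the deleted fraction by

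$$2^L\left[\frac b{M-b}\Big(\frac{2eq}j\Big)^k\frac{eK_1}j\right]^j\le2^{L-(L+1)j}<1.\qquad∎$$

Assume (5), and let $b$ and $K_1$ be of order $K$. With $j=\lceil K\gamma^{-1/(2k+2)}\rceil=o(K)$, the right side of (13) is $O(M\gamma^{-1/2})$. The lemma then applies for all large $K$, uniformly in the encoder.

We can thus choose any fixed number $n_0$ of batches in succession. Each new batch agrees with a prescribed earlier one on $k$ prescribed sections, and has fewer than $j$ messages in the union of the earlier ones. In the end every batch contains at least

$$b'=b-n_0j=b-o(K)$$

messages that belong to no other batch.

### B. Chains and guards

Fix $t\ge2$ and consider the *positions* $1,\dots,t(L-k)+k$. Position $n$ belongs to section $n$ modulo $L$. Define the *windows*

$$W_i=\{(i-1)(L-k)+1,\ \dots,\ (i-1)(L-k)+L\},\qquad 1\le i\le t.$$

Each window contains one position of every section, and consecutive windows share $k$ positions. Any $k$ consecutive positions lie in a single window.

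A *chain* is a sequence of batches $X_1,\dots,X_t$, chosen as above, in which $X_{i+1}$ agrees with $X_i$ on the sections of $W_i\cap W_{i+1}$. All batches whose windows contain position $n$ use the same set $G_n$ of symbols in its section. Thus

$$\Gamma(X_i)=\bigcup_{n\in W_i}G_n,\qquad|G_n|\le b.$$

Given $k$ positions in one window $W_i$, we can choose a further batch that agrees with $X_i$ on their sections. We call it a *guard* of these positions. It uses every symbol of $G_n$ for each position $n$ that it guards. Once the chain and all guards are chosen, let $X_i'\subseteq X_i$ consist of $b'$ messages that lie in no other batch.

Let $0<\theta<1$ with $\theta t$ an integer, and let $\omega$ be uniform on $[0,1)$. Call window $i$ *active* if

$$\lfloor i\theta+\omega\rfloor>\lfloor(i-1)\theta+\omega\rfloor.\tag{14}$$

Each window is active with probability $\theta$. Among any $D$ consecutive windows, either $\lfloor\theta D\rfloor$ or $\lceil\theta D\rceil$ are active.

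**Lemma 3.** Assume (5). Fix $t$, $\theta$ and the positions of $h$ guards. Suppose that, for every $\omega$, at most $u$ positions are neither guarded nor in an active window. If $\Lambda\ge\theta t+h+1$ and $u\le cL\Lambda$, then

$$\liminf P^{\rm opt}\ \ge\ \frac{\theta(1-\theta)\,t}{\Lambda}.$$

*Proof.* Given any encoder, build the chain and the guards with $b=\lfloor K/\Lambda\rfloor$. Choose a set $S_0$ of $K-\theta tb'$ messages that contains the guards and all sets $X_i\setminus X_i'$, and avoids every $X_i'$. This is possible because the required messages number at most $hb+o(K)$, while $K-\theta tb'\ge(h+1)b$. Put

$$S=S_0\cup\bigcup_{i\text{ active}}X_i',\qquad Y=\Gamma(S_0)\cup\bigcup_nG_n.$$

The list $S$ has size $K$ and contains every guard and every active batch. Hence $|Y\setminus\Gamma(S)|\le ub\le cLK$, and (2) holds for every $\omega$.

The set $Y$ does not depend on $\omega$, so neither does the decoder's output. Each message outside $S_0$ belongs to $S$ with probability at most $\theta$. The expected number of correct outputs is therefore at most $|S_0|+\theta(K-|S_0|)$. For some $\omega$ the expected number of misses is then at least $(1-\theta)\theta tb'$, and $b'/K\to1/\Lambda$. ∎

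## V. Analysis of the Outer Channel

### A. Cover decoding

**Theorem 2.** Under (5), for every $c\ge0$,

$$\lim P^{\rm cov}=\frac{\rho+c}{1+c}.$$

The upper bound holds without (5).

*Proof.* The upper bound follows from (7) as $\rho'\downarrow\rho$.

For the lower bound put $\nu=(1-\rho)/(\rho+c)$, $h=\lceil\nu t\rceil+1$ and $b=\lfloor K/h\rfloor$. Build a chain and guard successive blocks of $k$ positions from the left. Stop after $h$ guards or when all positions are guarded, moving the last block left if necessary. The number of unguarded positions is at most

$$\big(t(L-k)+k-hk\big)_+\le tL(1-\rho-\rho\nu)=cL\nu t\le cLh.$$

Let $S$ be a list that contains the guards and avoids every $X_i'$, and put $Y=\Gamma(S)\cup\bigcup_nG_n$. There are at most $cLhb\le cLK$ false alarms, and $|T|\ge K+tb'$. Thus $\liminf P^{\rm cov}\ge t/(t+h)$. As $t\to\infty$, this tends to $1/(1+\nu)=(\rho+c)/(1+c)$. ∎

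### B. Optimal decoding

**Theorem 3.**

(a) Let $2\rho+c<1$. Then $\limsup P^{\rm opt}\le\varepsilon(\rho,c)$. If in addition (5) holds and

$$c\ \ge\ 2\,\varepsilon(\rho,c)\,\big(1-\rho\lfloor1/\rho\rfloor\big),\tag{15}$$

then $\lim P^{\rm opt}=\varepsilon(\rho,c)$.

(b) Let (5) hold and let $1+c\ge(1-\rho)\lceil1/(1-\rho)\rceil$. Then the cover decoder is asymptotically optimal:

$$\lim P^{\rm opt}=\frac{\rho+c}{1+c}.$$

For $\rho\le1/2$ the inequality in (b) is $2\rho+c\ge1$, so the two cases are complementary.

*Proof.* (a) The upper bound follows from Lemma 1, (7) and Theorem 1, applied with $\rho'\downarrow\rho$, since $\varepsilon$ is continuous.

For the lower bound put $r=\lfloor1/\rho\rfloor\ge2$. We first show that $\liminf P^{\rm opt}\ge\theta(1-\theta)/\lambda$ whenever $1/2\le\theta<1$, $0\le\nu\le r-2$, and

$$\lambda\ge\theta+\nu,\qquad(1-\theta)(1-2\rho-\rho\nu)\le c\lambda.\tag{16}$$

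We may assume that $\theta$ and $\nu$ are rational, since increasing them slightly within their ranges preserves the second inequality and requires only a slight increase of $\lambda$.

Choose $0\le t'\le t$ such that $\theta t$ and $\theta t'$ are integers and $(r-2)t'=\nu t$. Guard the first $k$ and the last $k$ positions of the chain. In each of the first $t'$ windows, guard $r-2$ disjoint $k$-sets among its middle $L-2k$ positions. This uses $h=\nu t+2$ guards.

Since $\theta\ge1/2$, at least one of any two consecutive windows is active. So only the middle positions of inactive windows can contribute to $u$. Exactly $(1-\theta)t$ windows are inactive, and $(1-\theta)t'$ of them are among the first $t'$. We may therefore take

$$u=(1-\theta)\big[(L-2k)t-(r-2)kt'\big]=(1-\theta)(1-2\rho-\rho\nu)Lt.$$

Lemma 3 applies with $\Lambda=\lambda t+3$. Letting $t\to\infty$ proves the claim.

Now let $\theta$ attain the maximum in (9), and write $\varepsilon=\varepsilon(\rho,c)$. Then $0<\varepsilon\le1-\theta$. Set

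$$\lambda=\frac{\theta(1-\theta)}{\varepsilon}\ge\theta,\qquad\nu=\min\{\lambda-\theta,\ r-2\}.$$

The first inequality in (16) holds. If $\nu=\lambda-\theta$, the second is equivalent to $\varepsilon\le\psi(\theta)$, which holds by (9). If $\nu=r-2$, it is equivalent to $\varepsilon(1-r\rho)\le c\theta$, which follows from (15) and $\theta\ge1/2$. Hence $\liminf P^{\rm opt}\ge\varepsilon$.

(b) Theorem 2 gives the upper bound. Put $D=\lceil1/(1-\rho)\rceil$ and $\theta_0=(1-\rho)/(1+c)\le1/D$. We must show $\liminf P^{\rm opt}\ge1-\theta_0$. For $\theta\le1/D$, the indices of active windows differ by at least $D$, so these windows are disjoint.

If $c>0$, take a rational $\theta\le\theta_0$ and no guards. Then $u=(1-\rho-\theta)Lt+k$. Since $(1-\rho-\theta)/c\ge\theta$, Lemma 3 applies with

$$\Lambda=\frac{(1-\rho-\theta)t+1}{c}+1.$$

Letting $t\to\infty$ and then $\theta\uparrow\theta_0$ gives the bound $1-\theta_0$.

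If $c=0$, the hypothesis forces $\theta_0=1-\rho=1/D$. With $\theta=1/D$, the active windows are adjacent and contain all positions except possibly some of the first $k$ and the last $k$. Two guards give $u=0$. Apply Lemma 3 with $\Lambda=\theta t+3$ and let $t\to\infty$. ∎

**Remark 1.** Condition (15) holds for every $c$ when $1/\rho$ is an integer. It also holds whenever $c\ge2\rho\,\varepsilon(\rho,c)$. Since $\varepsilon\le1/2$, it suffices that $c\ge\rho$. For $\rho<1/4$, the bound $\varepsilon\le(c+\rho/4)/(1-2\rho)$ shows that $c\ge\rho^2/(2-8\rho)$ also suffices.

**Corollary 1.** Let $c=0$ and $\rho\le1/2$, and assume (5). Then $P^{\rm cov}\to\rho$ and

$$\frac1{4\lceil1/\rho\rceil-6}\ \le\ \liminf P^{\rm opt}\ \le\ \limsup P^{\rm opt}\ \le\ \frac1{4/\rho-6}.$$

*Proof.* Only the first inequality remains to be shown. Guard both ends of the chain, and guard the whole middle of every window with $\lceil1/\rho\rceil-2$ guards, allowing overlaps. With $\theta=1/2$ we have $u=0$. Apply Lemma 3 with $\Lambda=(\lceil1/\rho\rceil-3/2)t+3$ and let $t\to\infty$. ∎

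The following table lists limiting errors from Theorems 2 and 3, under (5).

| $\rho$ | cover, $c=0$ | optimal, $c=0$ | cover, $c=0.01$ | optimal, $c=0.01$ |
|---|---|---|---|---|
| $1/16$ | 0.063 | 0.017 | 0.072 | 0.023 |
| $1/8$ | 0.125 | 0.038 | 0.134 | 0.045 |
| $1/4$ | 0.250 | 0.100 | 0.257 | 0.108 |
| $1/2$ | 0.500 | 0.500 | 0.505 | 0.505 |

## VI. Consequences for the Concatenated Scheme

The output (1) depends on the list only through $\mathbf s(S)$. A lower bound for decoders that observe $\mathbf s(S)$ exactly therefore holds for every inner matrix, power allocation, signal-to-noise ratio and receiver. In this section $P_e^{\max}$ refers to such a decoder.

### A. Multiplicities

**Theorem 4.** If $\rho<1/2$, then for all large $K$ there is an encoder for which $\mathbf s(S)$ determines every list $S$. If $L$ is even and $\rho>1/2$, every sequence of encoders and decoders has $\liminf P_e^{\max}\ge1/2$.

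*Proof.* Take a code satisfying (6) with $\rho'<1/2$ and $C=2$. If two different lists had equal histograms, their symmetric difference $X$ would use each of its symbols at least twice. Then $\operatorname{def}(X)\ge L|X|/2$, contradicting (6). The converse is proved in Appendix B. ∎

The value $1/2$ is expected from earlier work. It appears in [7] for a large fixed number of users, and the hypergraph Moore bound [17]–[19] gives the same exponent for cancellation modulo two. We include a proof because we need equal integer histograms.

**Remark 2.** The inner decoding condition of [1, Theorem 5] is $S_{\rm in}(1-1/\alpha)<\frac12\log_2(1+K_a\mathsf{SNR})$, where $S_{\rm in}$ is the inner sum-rate. For large $L$, a design that obeys it reaches at most the fraction $\rho$ of the Shannon sum-rate. If it must also keep the worst-case error below a constant smaller than $1/2$, Theorem 4 limits this fraction to one half. This remark does not bound the sum-rate of joint decoders that operate beyond the inner condition.

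### B. Tree code

The tree code of [4] used in [1] is linear over $\mathbb F_2$. Sumsets of codewords that vanish on different coordinates are known to obstruct list recovery of linear codes [20], [21]. Slicing such a sumset gives lists that no receiver can distinguish.

**Theorem 5.** Let the encoder be an $\mathbb F_2$-linear map from $\mathbb F_2^B$ to $(\mathbb F_2^J)^L$, and let $K<q$. Let $a,d$ be positive integers, and put $m=\lceil L/a\rceil$ and $n=2^{(m-1)d}$. If $B\ge aJ+md$, then every decoder has

$$P_e^{\max}\ \ge\ (1-2^{-d})\,\frac nK\Big\lfloor\frac Kn\Big\rfloor.$$

In particular, $P_e^{\max}\to1$ for linear encoders with $\rho>1/L$.

*Proof.* Divide the sections into $m$ groups of at most $a$ sections. The messages encoded to zero on group $i$ form a subspace of dimension at least $md$. We can therefore choose injective linear maps $f_i:\mathbb F_2^d\to\mathbb F_2^B$ whose images form a direct sum $V$, with the image of $f_i$ encoded to zero on group $i$.

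The space $V$ has at least $q>K$ cosets. Let $R$ consist of representatives of $\lfloor K/n\rfloor$ of them. For $z\in\mathbb F_2^d$ put

$$S_z=\Big\{x+\sum_{i=1}^mf_i(z_i):\ x\in R,\ \sum_{i=1}^mz_i=z\Big\}.$$

These sets are disjoint and have size $n\lfloor K/n\rfloor$. Adding $f_i(z+z')$ maps $S_z$ onto $S_{z'}$ without changing any symbol in group $i$. This holds for every $i$, so all the sets have equal histograms.

Complete them to lists with common messages from an unused coset. If $z$ is uniform, the decoder misses at least $(1-2^{-d})|S_z|$ messages on average. For the last statement, $\rho>1/L$ implies $B-J\to\infty$, so we can take $a=1$ and let $d$ grow slowly. ∎

The bound is non-asymptotic and applies to the two codes simulated in [1], at $K_a=300$. For $(J,L,B)=(20,8,89)$, the choice $a=d=4$ gives $P_e^{\max}\ge0.9$. For $(J,L,B)=(15,16,100)$, the choice $a=6$, $d=3$ gives $P_e^{\max}\ge0.74$.

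## VII. Randomized Encoding

Randomized encoders are known to close the gap between maximal and average error on discrete memoryless multiple-access channels [22]. Here the required randomness is small. Give each message $N$ codewords, and let each user choose one of them uniformly and privately. The cover decoder now keeps the messages with at least one covered codeword and discards the excess at random. The error is averaged over the users' choices and maximized over lists.

**Theorem 6.** Let $c=0$ and fix $N\ge1$. For every $\rho$ as in (4), there are such codes with

$$\limsup P_e^{\max}\ \le\ \frac{\rho}{(1-\rho)^2N}.$$

*Proof.* Take a code satisfying (6) with $\rho<\rho'<1$ and $C=1/(1-\rho')+1$. Fix a list $S$ and the users' choices. Shifting all choices cyclically gives $N$ collections $\mathcal C_1,\dots,\mathcal C_N$ that partition the $NK$ codewords of $S$. Let $F_i$ be the set of messages outside $S$ that have a codeword covered by $\mathcal C_i$, and put $F=\bigcup_iF_i$.

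Every $F'\subseteq F$ satisfies $\operatorname{def}(S\cup F')\ge L|F'|$. Together with (6), this gives $|S\cup F|\le K/(1-\rho')$.

For each message in $F_i$ choose one codeword covered by $\mathcal C_i$, and let $H_i$ be the set of symbols of these codewords. By (6), $|H_i|\ge(1-\rho')L|F_i|$. A symbol that lies in $m\ge1$ of the sets $H_i$ occurs in at least $m$ codewords of $S$ and in a codeword of $F$. It contributes at least $m$ to $\operatorname{def}(S\cup F)$. Hence

$$(1-\rho')L\sum_i|F_i|\ \le\ \operatorname{def}(S\cup F)\ \le\ \frac{\rho'LK}{1-\rho'}.$$

For uniform choices, each $\mathcal C_i$ has the law of the transmitted collection, and the error when it is sent is at most $|F_i|/K$. Average over $i$ and let $\rho'\downarrow\rho$. ∎

A target error $P_e$ therefore costs at most $\log_2(1/P_e)+2\log_2(1/(1-\rho))+1$ private random bits per user, independently of $K_a$.

## VIII. Summary and Outlook

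For random messages, a linear tree code with cover decoding attains the best asymptotic outer rate. For worst-case lists, both the code and the decoder matter. Linear codes fail whenever $\rho>1/L$. Under (5), the best noiseless error with cover decoding is $\rho$. When $1/\rho$ is also an integer, optimal decoding lowers it to exactly $\rho/(4-6\rho)$.

Our answer is incomplete in two parameter regions. The first is where (15) fails, and it includes the noiseless channel with $\rho<1/2$ and non-integer $1/\rho$. There our construction wastes part of a guard in each window. We expect that $\varepsilon(\rho,c)$ remains the answer for large $L$, but have not proved it. The second region consists of the rates $\rho>1/2$ not covered by Theorem 3(b).

The codes of Lemma 1 are not explicit, and the constants in Lemma 2 are too large to give useful bounds for a few hundred users. Explicit constructions, finite-length converses for nonlinear codes, and missed detections remain open.

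## Appendix A: Proof of Lemma 1

Put $\kappa=\rho'L>1$ and fix $t\le CK$ messages. Reveal their $NLt$ symbols one at a time. Each repeats an earlier symbol with conditional probability at most $Nt/q$, which is less than one for large $K$. The probability of more than $\kappa t$ repetitions is thus at most $2^{NLt}(Nt/q)^{\kappa t}$. By the union bound, (6) fails with probability at most

$$\sum_{1\le t\le CK}\left[e\,2^{NL}\,\frac Mt\Big(\frac{Nt}q\Big)^\kappa\right]^t.$$

The bracket increases with $t$. At $t=CK$ it is $O\big((M/K)(K/q)^\kappa\big)$, which tends to zero by (4). So the sum tends to zero. ∎

## Appendix B: Proof of the Converse in Theorem 4

Put $k=L/2$. Since $\rho>1/2$, there is $\delta>0$ with $M\ge q^{2\delta}K(q/K)^k$ for large $K$. Fix $0<\zeta<1$ and an integer $t\ge\max\{2,4L/\delta\}$. Set

$$M_0=\lceil q^\delta K(q/K)^k\rceil,\qquad b=\lfloor\zeta K/t\rfloor.$$

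We first show that every set $Q$ of at least $M/2$ messages contains two disjoint nonempty sets, each of size at most $\zeta K$, with equal histograms.

The construction of Section IV applies to every $M_0$-subset of $Q$, with the same $b'=b-o(K)$. Since $k=L/2$, every position except the first $k$ and the last $k$ lies in exactly two consecutive windows. The alternating sum of the histograms of the chain therefore has $\ell_1$-norm at most $Lb$. Extend $\mathbf s$ linearly to integer vectors indexed by messages. For large $K$, the vector $z=\sum_i(-1)^i\mathbf 1_{X_i'}$ has entries in $\{0,\pm1\}$, support size $n=tb'$, and

$$\|\mathbf s(z)\|_1\le Lb+tL(b-b')\le2Lb'\le\delta n/2.$$

A given $n$-set lies in at most a fraction $(M_0/|Q|)^n$ of the $M_0$-subsets of $Q$. Hence there are at least $(|Q|/M_0)^n\ge(q^\delta/3)^n$ such vectors with distinct supports. By averaging, some assignment of signs to $Q$ agrees with at least $(q^\delta/6)^n$ of them on their supports.

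On the other hand, $\mathbf s(z)$ takes at most $(2Lq+1)^{\delta n/2}$ values, which is fewer for large $q$. So two distinct vectors $z,z'$ that agree with this assignment have $\mathbf s(z)=\mathbf s(z')$. Their difference is nonzero and has entries in $\{0,\pm1\}$. Its positive and negative parts have equal histograms, and hence equal sizes, which are at most $n\le\zeta K$.

Apply this repeatedly to the unused messages. We obtain two disjoint sets with equal histograms and a common size $K'\in((1-\zeta)K,K]$. Complete them to lists with the same $K-K'$ further messages. If one of the two lists is chosen uniformly, every decoder misses at least $K'/2$ messages on average. Thus $\liminf P_e^{\max}\ge(1-\zeta)/2$, and $\zeta$ is arbitrary. ∎
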